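# The number of separable partitions of N random points of a convex body: p groups in the plane, and three groups in k dimensions

Claude

*Autonomous unpublished manuscript*

**1.** Call a partition of a finite subset of Euclidean space $E_k$ into non-empty groups *separable* if the convex hulls of the groups are pairwise disjoint. For two groups the enumeration is complete. Harding (1) showed that hyperplanes divide $N$ points in general position in

$$\nu_k(N)=\sum_{i=0}^k\binom{N-1}{i}\tag{A}$$

ways, counting the trivial one. He also showed that the number falls to $\nu_{k-1}(N)$ when the hyperplane must pass through a further point in general position. For $p\ge3$ groups the number depends on the configuration. Alon and Onn (2) proved that its largest possible value has order $N^{6p-12}$ if $k=2$, and $N^{kp(p-1)/2}$ if $k\ge3$.

Formula (A) was found for use in Cluster Analysis, where the points are a sample. Let $K$ be a compact convex body in $E_k$, and let $\mu$ be a probability distribution on $K$ whose density $\phi$ is continuous and positive throughout $K$. Let $X$ consist of $N$ independent points drawn from $\mu$, and let $Z_p$ be the number of its separable partitions into $p$ unlabelled groups. Then $Z_2=\nu_k(N)-1$ almost surely. With $K$, $\mu$ and $p$ fixed and $N$ large, we ask:

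(i) How large is $Z_p$ in the plane, when $p\ge3$?

(ii) How large is $Z_3$ when $k\ge3$?

We shall prove that the answers are asymptotic to positive, non-random multiples of $N^{5p-19/2}$ and $N^{(5k+1)/2}$ respectively.

Three groups in the plane show why a half-integer appears. They need three separating lines, with about $N^2$ choices for each. But the lines enclose a triangle that belongs to no group, and so must contain no sample point. This confines the third line to within about $N^{-1/2}$ of the intersection of the other two, and leaves $N^{11/2}$ choices. Sections 2 and 3 make this count precise near a non-degenerate arrangement. Sections 4 to 6 show that degenerate arrangements contribute negligibly.

Throughout, $c$ and $C$ denote positive constants independent of $N$, which may change from line to line. We assume that $X$ is interior to $K$ and in general position, as it is almost surely.

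**2.** A *scheme* is a graph $G$ on the labels $1,\dots,p$, regarded as its set of edges, together with a set $T$ of triangles of $G$. A *system* $H$ for the scheme assigns to each edge $ij$ an oriented hyperplane $L_{ij}$. This is given by an affine function $f_{ij}=-f_{ji}$, determined up to a positive factor. The *cells* of $H$ are

$$P_i(H)=\{x\in K: f_{ij}(x)\ge0\text{ for all neighbours }j\text{ of }i\}.$$

We say that $H$ *induces* the labelled partition $(X_1,\dots,X_p)$ if the cells have disjoint interiors and $f_{ij}>0$ on $X_i$ whenever $i,j$ are adjacent. Such a partition is separable, and is determined by the signs of the $f_{ij}$ on $X$.

For a set $A$ of systems, let $Z(A)$ be the number of labelled partitions induced by its members. By (A), both $Z(A)$ and $Z_p$ are bounded by a power of $N$. We may therefore ignore events of probability $O(\exp(-N^c))$, which we call *negligible*.

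For a triangle $t=\{i,j,l\}$ we write $f,g,h$ for $f_{ij},f_{jl},f_{li}$. A point at which these are all positive, or all negative, lies in none of $P_i,P_j,P_l$.

From now on either $k=2$ and $p\ge3$, or $p=3$. A scheme is *full* if $G$ can be drawn as a plane triangulation whose bounded faces are the members of $T$. Then $|G|=3p-6$ and $|T|=2p-5$, and

$$\gamma=k|G|-\tfrac12(k-1)|T|$$

is the exponent announced above. Let $\Omega$ be the disjoint union, over the full schemes, of their manifolds of systems. Give the hyperplanes $u\cdot x=d$, $|u|=1$, the measure $dL=\mathrm du\,\mathrm dd$, and give $\Omega$ the product measure $dH$.

Put $I(x)=\{i:x\in P_i\}$. Call $H\in\Omega$ *simple* if the following conditions hold.

(a) For each $x\in K$, the set $I(x)$ is a vertex, an edge, or a member of $T$. If $i\in I(x)$ and $f_{ij}(x)=0$, then $j\in I(x)$.

(b) Each edge and each member of $T$ is $I(x)$ for some interior point $x$ of $K$. For each member of $T$ the three hyperplanes are distinct, and $f,g,h$ satisfy a linear relation with positive coefficients.

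Let $\Sigma$ be the set of simple systems. A simple system dissects $K$, and both it and its scheme can be read off from its cells. For $e=ij$, denote the face $P_i\cap P_j$ by $F_e$.

Fix $H^0\in\Sigma$. Each $x\in K$ has a neighbourhood in which, for all $H$ near $H^0$, only the cells with labels in $I(x)$ occur, and these are cut out by the $f_{ij}$ with $i,j\in I(x)$. Here $I(x)$ refers to $H^0$. By compactness, for $H,H'$ near $H^0$ the cells of $H$ have disjoint interiors, and $P_i(H)$ meets $P_j(H')$, for $i\ne j$, only when $ij$ is an edge and only close to $F_{ij}(H^0)$. Moreover the part of $K$ not covered by the cells of $H$ is

$$O(H)=\bigcup_{t\in T}\{x\in K: f,g,h\text{ are all positive or all negative}\}.$$

We need coordinates near $H^0$. Take a spanning tree of the dual of $G$, rooted at the unbounded face, and let $e(t)$ be the edge leading from $t$ towards the root. Order $G$ so that each $e(t)$ follows the other two edges of $t$, and choose the hyperplanes in this order.

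When $e(t)$ is reached, the other two hyperplanes of $t$ meet in a $(k-2)$-flat $R_t$. The function for $e(t)$, scaled to have unit gradient, is specified by its restriction $\eta_t$ to $R_t$, which takes $k-1$ numbers, and by one angle of rotation about $R_t$. This gives smooth coordinates $(\omega,\eta)$, where $\eta=(\eta_t)$ and $\omega$ collects all the other parameters. By the local description above, $\Sigma$ is given near $H^0$ by $\eta=0$.

In the two-dimensional plane normal to $R_t$ at $y$, the three hyperplanes of $t$ bound a triangle of area $a_t\eta_t(y)^2$. The factor $a_t$ is a positive continuous function of the angles. Hence, as $\eta\to0$ with $\omega$ fixed,

$$\mu(O(H))\sim q_\omega(\eta)=\sum_{t\in T}a_t\int_{R_t\cap K}\eta_t^2\,\phi ,\tag{B}$$

where $a_t$ and $R_t$ are taken at $(\omega,0)$. For $k=2$ the integral is evaluation at a point. The form $q_\omega$ is positive definite. Thus, near $H^0$, the measures $N^{(k-1)|T|/2}e^{-N\mu(O(H))}dH$ converge to a measure $m_0$ on $\Sigma$ with a positive continuous density. This description of $m_0$ does not depend on the coordinates.

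For a subset $F$ of a hyperplane, put

$$w(F)=\frac1k\int_{F^k}\Delta(x_1,\dots,x_k)\,\phi(x_1)\cdots\phi(x_k)\,dx_1\cdots dx_k ,$$

where $\Delta$ is the $(k-1)$-volume of the simplex. The Blaschke–Petkantschin formula (3) says that $k$ independent points lie in a set $S$, and span a member of a small set $Q$ of oriented hyperplanes, with probability $k!\int_Qw(L\cap S)\,dL$. Define

$$W(H)=\prod_{e\in G}w(F_e),\qquad dm=W\,dm_0 ,$$

and regard $m$ as a measure on $\Omega$ carried by $\Sigma$.

**3.** The measure $m$ counts the partitions induced near $\Sigma$.

**Lemma 1.** *For each $H^0\in\Sigma$ and $\varepsilon>0$ there is a neighbourhood $U$ of $H^0$ in $\Omega$ such that every Borel set $A\subset U$ with $m(\partial A)=0$ satisfies*

$$\limsup_{N\to\infty}\ \mathbb E\,\big|N^{-\gamma}Z(A)-m(A)\big|\le\varepsilon\,m(A).$$

*Proof.* For $e=ij$, let $S_e^+$ consist of the points of $K$ within a small distance of $F_e(H^0)$. Let $S_e^-$ be a thin convex neighbourhood of a slightly contracted copy of $F_e(H^0)$. Choosing these sets and then $U$, we arrange the following for all $H,H'$ in a neighbourhood of $\overline U$:

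- $P_i(H)\cap P_j(H')\subset S_e^+$.
- The only cells of $H$ meeting $S_e^-$ are $P_i$ and $P_j$, and there they are the two sides of $L_e$.
- Both products $\prod_ew(L_e\cap S_e^\pm)$ lie between $(1\pm\varepsilon)W(H^0)$. Hence so does $W(H)$, if $H\in\Sigma$.

We first count the choices for one hyperplane. Describe a hyperplane near $L_e(H^0)$ by the heights at which it cuts $k$ fixed lines normal to $L_e(H^0)$, with affinely independent feet. The hyperplanes through a given point form a hyperplane in the space of heights. So, for $S=S_e^\pm$, the points of $X\cap S$ divide that space into convex regions, one for each pattern of signs.

Cut the space of heights into cubes of side $\beta=N^{-2/3}$, and consider a cube $Q_e$ near $L_e(H^0)$. Let $n$ be the number of points of $X\cap S$ lying on members of $Q_e$. It is binomial, with mean of order $N^{1/3}$. Let $V$ be the number of $k$-subsets of $X\cap S$ that span members of $Q_e$.

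Given $n$, the number $V$ is a function of $n$ independent points, and moving one point changes it by at most $n^{k-1}$. By the bounded differences inequality (4), it differs from its conditional mean by more than $zn^k$ with probability at most $2e^{-2z^2n}$. Take $z=N^{-1/12}$, and apply Chernoff's bound to $n$. Outside a negligible event we obtain, for all these cubes at once,

$$V=(1+o(1))\,N^k\int_{Q_e}w(L\cap S)\,dL,\tag{C}$$

which is of order $n^k$.

Now $V$ is the number of vertices of the arrangement in $Q_e$. In a general direction, each vertex is the lowest point of exactly one region, and each bounded region has a lowest vertex. Each facet of $Q_e$ consists of hyperplanes through a fixed point. By Harding's second result it therefore meets at most $2\nu_{k-1}(n)=O(n^{k-1})$ regions. It follows that (C) gives both the number of regions meeting $Q_e$ and the number inside $Q_e$.

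Next consider a box $Q=\prod_eQ_e$. With unit gradients, the functions of two members of $Q$ differ by at most $C\beta$ on $K$. Define $O^-(H)$ like $O(H)$, but requiring $f,g,h$ to be all greater than $C\beta$ or all less than $-C\beta$. Define $O^+(H)$ by requiring them to be all at least $-C\beta$ or all at most $C\beta$. Let $H$ be any member of $Q$.

If a member of $Q$ induces a partition, then $X$ misses $O^-(H)$. Two members inducing different partitions give opposite signs to some $f_e$ at a point of $X\cap S_e^+$. So $Z(Q)$ is at most the product, over $e$, of the numbers of regions for $S_e^+$ that meet $Q_e$.

Conversely, suppose that $X$ misses $O^+(H)$. For each $e$ choose a region for $S_e^-$ inside $Q_e$, and in it a hyperplane through no sample point. The resulting system induces a partition, the groups being non-empty outside a negligible event. The partition determines the signs on each $X\cap S_e^-$. Thus different choices of regions, in the same box or in different boxes, give different partitions.

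Let $A^+$ be the union of the boxes contained in $A$, and $A^-$ the union of those meeting $A$. Put

$$Y^\pm=N^{(k-1)|T|/2}\int_{A^\pm}\mathbf 1\{X\cap O^\pm(H)=\emptyset\}\,dH .$$

We have shown that, for large $N$ and outside a negligible event,

$$(1-2\varepsilon)W(H^0)\,Y^+\le N^{-\gamma}Z(A)\le(1+2\varepsilon)W(H^0)\,Y^- .\tag{D}$$

Substitute $\eta=\xi/\sqrt N$. Since $\beta=o(N^{-1/2})$, the computation leading to (B) gives $N\mu(O^\pm)\to q_\omega(\xi)$ for fixed $\omega,\xi$. The normal triangles over a fixed ball of $R_t$ interior to $K$ give the uniform bound $N\mu(O^\pm)\ge c|\xi|^2-C$. Dominated convergence now yields $\mathbb EY^\pm\to m_0(A)$.

Small translations preserve $\Sigma$ and move each $R_t$. So for almost every pair $\omega,\omega'$, the flats belonging to $\omega$ differ from those belonging to $\omega'$. For fixed $\xi,\xi'$, the two sets $O^\pm$ then lie within $O(N^{-1/2})$ of different $(k-2)$-flats, and their intersection has measure $o(1/N)$. The probability that $X$ misses both tends to $\exp(-q_\omega(\xi)-q_{\omega'}(\xi'))$, and is at most $C\exp(-c|\xi|^2-c|\xi'|^2)$. Hence $\mathbb E(Y^\pm)^2\to m_0(A)^2$.

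Thus $Y^\pm\to m_0(A)$ in mean square, and (D) proves the lemma after a change of $\varepsilon$. ∎

**4.** To pass from this local count to $Z_p$, an upper bound with no control of its constant will suffice.

**Lemma 2.** *Suppose that a compact set $\Lambda\subset\Omega$ and a finite measure $M$ on $\Omega$ have the following properties.*

*(α) The expected number of labelled separable partitions into $p$ groups that are induced by no member of $\Lambda$ is $o(N^\gamma)$.*

*(β) $\limsup N^{-\gamma}\,\mathbb EZ(B)\le M(B)$ for every closed $B\subset\Lambda$.*

*(γ) $M$-almost every member of $\Lambda$ whose cells cover $K$ is simple.*

*Then $m(\Sigma)<\infty$, and $N^{-\gamma}Z_p\to m(\Sigma)/p!$ in mean.*

*Proof.* Let $\Lambda_0$ be the closed set of members of $\Lambda$ whose cells cover $K$. Given $\varepsilon>0$ and $b<m(\Sigma)$, choose a compact $\Sigma'\subset\Sigma$ with $m(\Sigma')>b$ and $M(\Lambda_0\setminus\Sigma')<\varepsilon$. Some open neighbourhood $U'$ of $\Sigma'$ is a disjoint union of finitely many sets $A_r$ to which Lemma 1 applies. To obtain them, take successive differences of small coordinate balls with $m$-null boundaries.

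The compact set $\Lambda_0\setminus U'$ has a closed neighbourhood $B$ in $\Lambda$ with $M(B)<\varepsilon$. The closure of $\Lambda\setminus(U'\cup B)$ misses $\Lambda_0$. By compactness, each of its members leaves uncovered one of finitely many fixed balls in $K$, and so induces nothing outside a negligible event. Hence $p!\,Z_p$ is at most $\sum_rZ(A_r)$ plus a non-negative remainder of mean at most $(\varepsilon+o(1))N^\gamma$.

For a lower bound, take compact sets $A_r'\subset A_r$ with $m$-null boundaries and total measure greater than $b$. Let $H,H'$ belong to two different sets $A'_r$. Either one of them leaves a ball uncovered, or both are simple and some ball is interior to $P_i(H)\cap P_j(H')$ with $i\ne j$. Either circumstance persists near the pair $(H,H')$, so finitely many balls serve for all pairs. If each of these balls contains a sample point, no partition is induced from two different sets. Thus $p!\,Z_p\ge\sum_rZ(A'_r)$ outside a negligible event.

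Lemma 1, with (α) and (β), now gives $(1-\varepsilon)b\le M(\Lambda)$, so $m(\Sigma)$ is finite. The two bounds give the result as $\varepsilon\to0$ and $b\to m(\Sigma)$. ∎

For the upper bounds put $\delta=N^{-1/2}$, and identify an affine function with its $k+1$ coefficients. Let $B$ be a set of systems for one scheme, not necessarily full, all of whose hyperplanes meet $K$. Let $B^*$ be the bounded set of tuples of functions that represent members of $B$ and have gradients of lengths between 1 and 2. Let $B^\delta$ be the union of the cubes of a grid of side $\delta$ that meet $B^*$. Integrals over such sets are taken with Lebesgue measure.

**Lemma 3.** *Suppose that, for each of these cubes $Q$ and almost every $H\in Q$, there are non-random sets $S_e,D\subset K$ with the following properties. A member of $Q$ induces a partition only if $X$ misses $D$. That partition is determined by the signs of the member's functions $f_e$ on the respective sets $X\cap S_e$. Finally,*

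$$\prod_e\big(\delta+\mu(S_e)/\delta\big)^k\,e^{-N\mu(D)/2}\le\psi(H).$$

*Then $\mathbb EZ(B)\le CN^{k|G|}\int_{B^\delta}\psi$.*

*Proof.* By (A), $Z(Q)\le C\prod_e(1+|X\cap S_e|)^k\,\mathbf 1\{X\cap D=\emptyset\}$. Hölder's inequality and the moments of the binomial distribution give $\mathbb EZ(Q)\le C\delta^{-k|G|}\psi(H)$. Average this over $Q$, whose volume is $\delta^{(k+1)|G|}$, and sum over the cubes. The functions may be rescaled separately, so each partition has been counted at least $c\delta^{-|G|}$ times. ∎

The integrals that arise will be Gaussian. Let $q$ be a positive semidefinite quadratic form of rank $r$, and let $\det'q$ be the product of its non-zero eigenvalues. Diagonalising $q$ shows that

$$\delta^{-r}\int_{B^\delta}e^{-cNq}\le\frac{C}{\sqrt{\det' q}},\qquad \limsup_{N\to\infty}\ \delta^{-r}\int_{B^\delta}e^{-cNq}\le\lambda_q(B^*)\quad\text{if }B^*\text{ is compact}.\tag{E}$$

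Here $\lambda_q$ is $C(\det'q)^{-1/2}$ times Lebesgue measure on the kernel of $q$. The same holds for sections of $B^\delta$ and $B^*$ on which some linear coordinates are fixed.

One more fact will be used in both theorems. The *sectors* of three affine functions $f,g,h$ are the sets $\{g\ge f\ge h\}$, $\{h\ge g\ge f\}$ and $\{f\ge h\ge g\}$.

**Lemma 4.** *If $b_1+b_2+b_3=0$, then $b_1f+b_2g+b_3h\le0$ throughout some sector. A triangle with one vertex in each sector contains a point where $f=g=h$.*

*Proof.* After a cyclic change of names, $b_2\le0\le b_3$. The expression equals $b_2(g-f)+b_3(h-f)$, which is non-positive on the first sector. If the image of the triangle under $(g-f,h-f)$ missed the origin, some such expression would be positive at all three vertices. ∎

**5.** We can now settle Question (i).

**Theorem 1.** *Let $\mu$ have a positive continuous density on a plane convex body $K$, and fix $p\ge3$. Then $Z_p/N^{5p-19/2}$ converges in mean, and so in probability, to a constant $\kappa$ with $0<\kappa<\infty$. If $\mu$ is uniform and $K$ has unit area, then*

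$$\kappa=\int\ \prod_{\text{inner}}\frac{\ell^2}{6}\ \prod_{\text{outer}}\frac{\ell^3}{6}\ \prod_{\text{vertices}}\sqrt{2\pi\sin\alpha_1\sin\alpha_2\sin\alpha_3}\ \ dv_1\cdots dv_{2p-5}\,d\theta_1\,d\theta_2\,d\theta_3 .\tag{F}$$

*The integral runs over the dissections of $K$ into $p$ convex cells of the following kind, each counted once. There are $2p-5$ interior vertices $v_i$, at each of which three segments meet at angles $\alpha_1,\alpha_2,\alpha_3$ less than $\pi$. Three outer segments run from a vertex to $\partial K$ in directions $\theta_1,\theta_2,\theta_3$. Every other segment is inner and joins two vertices. The length of a segment is $\ell$.*

*Proof.* We first represent an arbitrary labelled separable partition by a planar scheme. Enclose its groups in the interiors of disjoint convex bodies in $K$. Enlarge these to convex bodies $P_i\subset K$ with disjoint interiors and the greatest possible total area, as the Blaschke selection theorem permits. Choose a separating line for each pair, and let $\Pi_i\supset P_i$ be the intersection of the $p-1$ corresponding closed half-planes. By maximality, $P_i=K\cap\Pi_i$.

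A *side* of $P_i$ is a segment of positive length, meeting the interior of $K$, in which one of its $p-1$ lines meets $P_i$. The lines of the sides suffice to cut $P_i$ out of $K$. The relative interior of each side meets some other $P_j$. Otherwise it would miss all the other polygons $\Pi_j$. A sufficiently flat triangle erected on it would then lie in $K$ and avoid their interiors. Since $P_i$ has a corner at each end of the side, adding this triangle would keep $P_i$ convex, contrary to maximality.

For each side of each $P_i$ choose one such $j$ and one such common point. The line chosen for the pair $ij$ is necessarily the line of the side. Let $G$ consist of these pairs, and keep one chosen point $x_{ij}$ for each. The lines of $G$ form a system whose cells are the $P_i$ and which induces the partition.

If a point is relatively interior to sides of two cells, those cells fill a neighbourhood of it. Hence different edges have different points $x_{ij}$. Joining an interior point of each $P_i$ to its points $x_{ij}$ therefore draws $G$ in the plane. Complete the drawing to a triangulation by adding $s=3p-6-|G|$ edges, and let $T$ consist of the bounded faces with all three edges in $G$. Then $|T|\ge2p-5-2s$, and the scheme is full if $s=0$. Call a system *tight* if it arises in this way from some finite set.

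Scale the functions of a tight system in any way that gives gradients of lengths between 1 and 2. Let $t=\{i,j,l\}\in T$, and let $\Gamma$ be the possibly degenerate triangle $x_{ij}x_{jl}x_{li}$. The boundary of the face $t$ can be deformed into the perimeter of $\Gamma$ within $P_i\cup P_j\cup P_l$. That perimeter thus has winding number zero about the interior of every other cell, and so $\Gamma$ misses those interiors.

The vertices of $\Gamma$ lie in the three sectors of $f,g,h$. By Lemma 4 these functions take a common value $\tau_t$ at some $v_t^*\in\Gamma$. If $\tau_t\ne0$, consider the convex set on which all three have the sign of $\tau_t$. It contains $v^*_t$ and misses $P_i\cup P_j\cup P_l$, which contains the perimeter of $\Gamma$. It therefore lies inside $\Gamma$. Consequently the open disc with centre $v_t^*$ and radius $|\tau_t|/2$ lies in $K$ and meets the interior of no cell.

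Now apply Lemma 3 to a subset $B$ of the closure of the set of tight systems for one scheme. Each cube $Q$ is within $C\delta$ of a tight tuple $(f_e^*)$. Take $S_e=K\cap\{|f_e^*|\le C\delta\}$, so that $\mu(S_e)\le C\delta$. Take for $D$ the largest of the discs just found, with all the $S_e$ removed. If $\tau=\max_t|\tau_t|$, then

$$\mu(D)\ge c\tau^2-C\delta\tau\ge c'\tau^2-C'\delta^2 .$$

For a family $v=(v_t)$ of points put

$$q_v(H)=\sum_{t\in T}\sum_{e\subset t}f_e(v_t)^2 .$$

If $H\in Q$ and $|v_t-v_t^*|\le\delta$ for all $t$, then $q_v(H)\le C(\tau^2+\delta^2)$. We may therefore take

$$\psi(H)=C\delta^{-2|T|}\int e^{-cNq_v(H)}\,dv ,$$

where each $v_t$ ranges over a fixed disc containing a neighbourhood of $K$. If $T$ is empty, take $D$ empty and $\psi=C$.

Call an edge *inner* if it lies in two members $t,t'$ of $T$, and then put $\ell_e=|v_t-v_{t'}|$. When the $v_t$ are distinct, $q_v$ has rank $3|T|$ and $\det'q_v\ge\prod_{\text{inner}}\ell_e^2$. So (E) gives

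$$\mathbb EZ(B)\le CN^{2|G|-|T|/2}J,\qquad J=\int\prod_{\text{inner}}\ell_e^{-1}\,dv .\tag{G}$$

We show that $J$ is finite. Regard the inner edges as a graph on $T$. Any $n$ bounded faces have at least three edges that belong to just one of them, and so share at most $(3n-3)/2$ edges. A connected subgraph with $n\ge2$ vertices thus has at most $2n-3$ edges.

Choose the unit of length so that all $\ell_e\le1$. Given integers $r_e\ge0$, consider the $v$ for which $2^{-r_e-1}<\ell_e\le2^{-r_e}$. For $r\ge1$ let $G_r$ be the set of inner edges with $r_e\ge r$, and let $b_r$ be the number of edges in a spanning forest of $G_r$. Then $|G_r|\le2b_r-1$ whenever $G_r$ is non-empty. Choosing edges greedily, in decreasing order of $r_e$, gives one forest that contains a spanning forest of every $G_r$. Integration along this forest bounds the volume of our set of $v$ by $C\,4^{-\sum b_r}$. The integrand there is at most $C\,2^{\sum|G_r|}$. The contribution to $J$ is thus at most $C\,2^{-\max r_e}$, which is summable over all $(r_e)$.

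The exponent in (G) is at most $\gamma-s$. Hence (α) holds when $\Lambda$ is the closure of the set of tight systems with full schemes. Since $J$ is finite, (E) and the reverse Fatou lemma give (β), with

$$M(B)=C\int\lambda_{q_v}(B^*)\,dv$$

for each full scheme.

It remains to check (γ). The measure $M$ is carried by systems in which the line of each inner edge joins the two points $v_t,v_{t'}$, while each of the three remaining lines passes through its point $v_t$. It is absolutely continuous in the points $v_t$ and the three free directions. So for almost every system the lines are distinct, and three are concurrent only when they belong to a member of $T$. By considering translates, we also see that almost surely no two lines meet on $\partial K$ and none supports $K$.

Suppose that such a system is in $\Lambda$ and that its cells cover $K$. Since it is a limit of tight systems, its cells have disjoint interiors and adjacent cells meet. Near $x\in K$, each cell containing $x$ is the intersection of $K$ with the whole plane, a half-plane, or an angle less than $\pi$. In each case it has interior points close to $x$. If $L_{ij}$ bounds $P_i$ at $x$, the points just across it can be covered only by $P_j$, because the lines are distinct. This is the second part of (a).

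If no cell is an angle at $x$, it follows that $I(x)$ is a vertex or an edge. Suppose instead that $P_i$ is an angle bounded by $L_{ij}$ and $L_{il}$. Then $j,l\in I(x)$. A third line must pass through $x$, since otherwise $P_j$ and $P_l$ would locally be overlapping half-planes. Thus $\{i,j,l\}\in T$. Any further cell containing $x$ would fill a neighbourhood of it, so $I(x)=\{i,j,l\}$. The three cells cover a neighbourhood of $x$, so $f,g,h$ are nowhere all positive. By Gordan's theorem they satisfy a non-trivial relation with non-negative coefficients, and these are positive because the lines are distinct.

Inclusion and exclusion for the Euler characteristic of $K=\bigcup P_i$ now shows that exactly $|G|-p+1=|T|$ triples of cells meet. So every member of $T$ occurs as $I(x)$ at an interior point, and every edge occurs near such a point. This proves (a) and (b), and Lemma 2 gives convergence to $\kappa=m(\Sigma)/p!$.

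To see that $\kappa>0$ it suffices to find one simple system. Start with three rays at equal angles from an interior point of $K$. Then, $p-3$ times, replace a vertex by a small triangular cell with one corner on each of the three segments meeting there.

Finally let $\phi=1$, so that $w(F_e)=\ell_e^3/6$, where $\ell_e$ is the length of $F_e$. Up to a null set, $\Sigma$ consists of the dissections in the statement, each with $p!$ labellings. Write the three cyclically oriented lines at a vertex as $u_i\cdot x=d_i$, let $\alpha_i$ be the angle opposite the $i$th segment, and put $\sigma=\sum d_i\sin\alpha_i$. The lines enclose an area $\sigma^2/(2\sin\alpha_1\sin\alpha_2\sin\alpha_3)$. In the limit defining $m_0$, the vertex therefore contributes the square root in (F), multiplied by

$$\delta_0(\sigma)=\int\prod_{i=1}^3\delta_0(d_i-u_i\cdot v)\,dv ,$$

where $\delta_0$ is Dirac's function. Integration over a line constrained to pass through two vertices now gives the factor $1/\ell_e$. Integration over a line through one vertex leaves $d\theta$. This is (F). ∎

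**6.** In higher dimensions the uncovered triangles form a thin prism, which may pass almost entirely outside $K$. It is then more easily kept empty. We shall see that one of the three faces is correspondingly small, and that this more than compensates. The result settles Question (ii).

**Theorem 2.** *Let $\mu$ have a positive continuous density on a convex body $K\subset E_k$, where $k\ge3$. Then $Z_3/N^{(5k+1)/2}$ converges in mean, and so in probability, to the finite positive constant $\kappa=m(\Sigma)/6$.*

*Proof.* Let $\Lambda$ consist of all triples of oriented hyperplanes meeting $K$. Every separable partition into three groups is induced by one, so (α) holds.

Let $B\subset\Lambda$ be closed, let $Q$ be a cube as in Lemma 3, and let $H=(f,g,h)\in Q$. For almost every $H$ the set $R=\{f=g=h\}$ is a $(k-2)$-flat. Let $\rho$ be the $(k-2)$-volume of $R\cap K$. Choose $C_0$ so that the functions of any two members of $Q$ differ by at most $C_0\delta$ on $K$. Put

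$$S_f=\{x\in K:\ |f|\le C_0\delta,\ g\ge-C_0\delta,\ h\le C_0\delta\},$$

and define $S_g,S_h$ cyclically. If one member of $Q$ puts a point in the first group and another puts it in the second, then that point lies in $S_f$, and their first functions have opposite signs there. So these sets serve in Lemma 3. For $D$ take the points of $K$ where $f,g,h$ are all greater than $C_0\delta$ or all less than $-C_0\delta$.

We first show that

$$\mu(D)\ge c\int_{R\cap K}f^2-C\delta^2 .\tag{H}$$

We may assume that $\rho>0$, and that $\tau=\max_{R\cap K}|f|$ exceeds $4C_0\delta$. By symmetry suppose that $f=\tau$ at a point of $R\cap K$. Contract $R\cap K$ towards this point in the ratio $1:4$, obtaining a set $R'$ on which $f=g=h\ge\tau/2$. Let $K_0$ be a fixed ball in $K$, and put $z=c\tau$ with $c$ small. The set $(1-z)R'+zK_0$ lies in $K$ and has volume at least $c\rho\tau^2$. On it $f,g,h\ge\tau/4$, so it lies in $D$. This proves (H).

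We next show that, for one of the three sectors, the part of $K$ in that sector meets every slab of width $z$ in volume at most $C\rho z$. By Lemma 4, every closed half-space whose boundary contains $R$ contains a sector. If $R$ misses the interior of $K$, choose such a half-space that also misses it, and the assertion follows.

Otherwise use Brunn's theorem, by which the $(k-2)$th root of the volume of a section of $K$ parallel to $R$ is concave on the projection of $K$. There is therefore a closed half-space $L$, with $R\subset\partial L$, in which all these sections have volume at most $\rho$. So both the volume of $K\cap L$ and the $(k-1)$-volume of $K\cap\partial L$ are at most $C\rho$. Let $F$ be any hyperplane section of $K\cap L$, and choose $o\in K$ at distance at least $c$ from its hyperplane. The cone over $F$ with apex $o$ lies in the union of $K\cap L$ and the cone over $K\cap\partial L$ with apex $o$. Its volume is thus at most $C\rho$. Hence $F$ has $(k-1)$-volume at most $C\rho$, and the assertion follows again.

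A point of $S_f$ outside the sector $\{g\ge f\ge h\}$ has $|g|\le C_0\delta$ or $|h|\le C_0\delta$. We must therefore also estimate the intersection of two slabs. Let $\theta_{fg}$ be the distance, in the space of coefficients, from $g$ to the line spanned by $f$. Choose $b$, which is bounded, so that the gradient of $g-bf$ is orthogonal to that of $f$. If the slabs $|f|\le C_0\delta$ and $|g|\le C_0\delta$ meet in $K$, then $g-bf=O(\delta)$ on their intersection, and so

$$\theta_{fg}\le C\big(|\nabla(g-bf)|+\delta\big).$$

Their intersection with $K$ consequently has volume at most $C\delta^2/(\delta+\theta_{fg})$.

All of $S_f,S_g,S_h$ have measure at most $C\delta$. We have just shown that one of them has measure at most $C\delta\rho+C\sum\delta^2/(\delta+\theta)$, the sum being over the three pairs. In view of (H), we may take

$$\psi(H)=C\rho^k\exp\Big(-cN\int_{R\cap K}f^2\Big)+C\sum\Big(\frac{\delta}{\delta+\theta}\Big)^k .$$

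Each $\theta$ is a distance from a line in a space of dimension $k+1$. The second term thus has integral $O(\delta^k\log N)$, and contributes $O(N^{5k/2}\log N)=o(N^\gamma)$ to $\mathbb EZ(B)$.

In the first term take $f$, $g-f$ and $h-f$ as variables, and fix the last two. This fixes $R$ and $\rho$. If $\rho>0$, the form $q(f)=\int_{R\cap K}f^2$ has rank $k-1$, and its kernel is spanned by $g-f$ and $h-f$. Write $\hat x=(1,x)$. The Cauchy–Binet formula gives

$${\det}'q=\frac1{(k-1)!}\int_{(R\cap K)^{k-1}}|\hat x_1\wedge\dots\wedge\hat x_{k-1}|^2\ \ge\ c\rho^{k+1}.$$

For the inequality, note that the integrand is at least the squared volume of the simplex $x_1\dots x_{k-1}$. Restricting the points to the John ellipsoid of $R\cap K$ shows that this squared volume has mean at least $c\rho^2$.

Therefore $\rho^k(\det'q)^{-1/2}\le C\rho^{(k-1)/2}\le C$. Also $N^{3k}\delta^{k-1}=N^\gamma$. So (E) and the reverse Fatou lemma give (β), where $M$ is obtained by integrating the uniformly bounded measures $C\rho^k\lambda_q$ over the two fixed variables.

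For $M$-almost every system the three hyperplanes are distinct and contain $R$, and $R$ meets the interior of $K$. If the cells cover $K$, then $f,g,h$ are nowhere all positive. They therefore satisfy a relation with positive coefficients, and the system is simple. This is (γ), and Lemma 2 applies. Three half-hyperplanes at equal angles about a $(k-2)$-flat through the interior of $K$ show that $\Sigma$ is not empty. ∎

**7.** For Cluster Analysis, the theorems give the size of an exhaustive search when all that is known of the criterion is that optimal clusters have disjoint hulls. On samples of the kind considered, the search is smaller than in the worst case by a factor of order $N^{p-5/2}$ in the plane, and $N^{(k-1)/2}$ for three groups in $E_k$.

It is still much larger than the search needed when each point is assigned by the greatest of $p$ affine scores, as it is by a nearest-centre rule. Ties between scores form $O(N)$ hyperplanes through the origin in a space of dimension $(k+1)(p-1)$. Only $O(N^{(k+1)(p-1)-1})$ partitions can therefore be obtained without ties. For two groups these are all the separable partitions. In the cases of Theorems 1 and 2 they are a vanishing proportion.

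The theorems also have a direct probabilistic reading. If each sample point independently receives one of $p$ equally likely labels, then in these same cases the chance of obtaining $p$ non-empty groups with disjoint hulls is asymptotic to $p!\,\kappa N^\gamma p^{-N}$.

**8.** The case $k\ge3$, $p\ge4$ is not settled here. A flat along which three cells meet may then be cut short by a fourth cell, as well as by the boundary of $K$. Its extent is no longer fixed by two differences of functions, and the integration of Section 6 does not apply as it stands. Nor is anything claimed for supports that are unbounded or not convex. The normal distribution would be the natural next case.

**9.** The closest earlier work is that of Alon and Onn (2), who treat extremal configurations and points on the moment curve. Ge, Shu and Xu (5) give the planar upper bound $(CN/p)^{6p}$ uniformly in $p$, and Razen and Welzl (6) study the planar minimum. Rogers (7) considers the probability that two samples in the plane have disjoint hulls. León and Ziegler (8) study the spaces of exact convex dissections of $E_k$ and their dimensions. I know of no earlier determination of the order of $Z_p$ for these samples when $p\ge3$ and $k\ge2$.

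Several devices used above are borrowed. The enlargement of disjoint convex sets to polygons with a planar contact graph is that of Edelsbrunner, Robison and Shen (9), and it also underlies the planar bound in (2). Counting regions by their lowest vertices is a standard proof of (A). Lemma 4 is an elementary relative of the Knaster–Kuratowski–Mazurkiewicz lemma. The proof that $J$ is finite is the usual power counting for Feynman integrals, for which see Weinberg (10).

## REFERENCES

(1) E. F. HARDING, The number of partitions of a set of $N$ points in $k$ dimensions induced by hyperplanes, *Proc. Edinburgh Math. Soc.* (2) **15** (1967), 285–289.

(2) N. ALON and S. ONN, Separable partitions, *Discrete Appl. Math.* **91** (1999), 39–51.

(3) R. SCHNEIDER and W. WEIL, *Stochastic and Integral Geometry* (Springer, 2008), Section 7.2.

(4) C. McDIARMID, On the method of bounded differences, *Surveys in Combinatorics, 1989* (Cambridge, 1989), 148–188.

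(5) G. GE, Y. SHU and Z. XU, Tverberg's theorem for unions of convex sets: sharp bounds and colored extensions, arXiv:2607.12449 (2026), Lemma 3.1.

(6) A. RAZEN and E. WELZL, On the number of crossing-free partitions, *Comput. Geom.* **46** (2013), 879–893.

(7) L. C. G. ROGERS, The probability that two samples in the plane will have disjoint convex hulls, *J. Appl. Probab.* **15** (1978), 790–802.

(8) E. LEÓN and G. M. ZIEGLER, Spaces of convex $n$-partitions, arXiv:1511.02904 (2015).

(9) H. EDELSBRUNNER, A. D. ROBISON and X. SHEN, Covering convex sets with non-overlapping polygons, *Discrete Math.* **81** (1990), 153–164.

(10) S. WEINBERG, High-energy behavior in quantum field theory, *Phys. Rev.* **118** (1960), 838–849.
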